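\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\rr}{\mathbf r}
\newcommand{\xx}{\mathbf x}
\newcommand{\program}[1]{\begin{center}\fbox{\begin{minipage}{0.94\textwidth}#1\end{minipage}}\end{center}}

\title{Min Max Generalization in Batch Mode Reinforcement Learning:\\
Short Proofs of Hardness and of the Ordering of the Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fonteneau, Ernst, Boigelot and Louveaux \cite{FEBL} showed that the worst return compatible with a sample of a deterministic Lipschitz system is NP-hard to compute. For two stages, they also showed that their Lagrangian bound dominates their trust-region bound, which dominates the earlier CGRL bound. We give short, self-contained proofs of both results. The comparison of the bounds follows from a one-line scalar inequality, with no computation of the dual function and no appeal to strong duality. Hardness follows from a single reduction that writes down the sample itself. It holds in the strong sense, even for samples of the identity dynamics with zero reward.
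\end{abstract}

\section{Introduction}

In batch mode reinforcement learning, an agent has to choose its actions from a fixed record of past transitions. When the state space is continuous, many systems agree with this record, and they may assign very different returns to the same actions. The $\min\max$ approach of \cite{FMWE11} scores a sequence of actions by its worst return over all such systems with given Lipschitz constants. The CGRL algorithm (Cautious approach to Generalization in Reinforcement Learning) \cite{FMWE10,FMWE11} uses an explicit lower bound in place of this score.

Write $B_2$ for the score of a two-stage sequence and $J_2$ for its true return. The main results of \cite{FEBL} are that $B_2$ is NP-hard to compute, and that two tractable relaxations, the trust-region scheme and the Lagrangian dual, satisfy
\[
B_{CGRL}\le B_{TR}\le B_{LD}\le B_2\le J_2 .
\]
Two arguments account for most of the work there. One is a geometric construction that imitates arbitrary linear inequalities by balls. The other is the appendix behind $B_{TR}\le B_{LD}$, which evaluates the fractional-quadratic dual function at a stationary point.

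This paper replaces both arguments. For hardness, we encode a formula by vectors that all have the same length, so that one expansion of a square handles every constraint. For the bounds, we divide each squared distance constraint by twice its radius. After this normalization, the inclusion of one ball in another becomes an inequality between two quadratic functions on the whole space, and the Lagrangian can be bounded pointwise. We use no result of \cite{FEBL}, and we do not need its theorem on decoupling the stages. The only outside result we rely on is the NP-hardness of 3-SAT.

The sections are arranged as follows:
\begin{itemize}
\item Section \ref{sec:related} reviews earlier proofs and says what is borrowed from them,
\item Section \ref{sec:formal} sets up the problem,
\item Section \ref{sec:two} specializes it to two stages and proves hardness (Theorem \ref{thm:hard}),
\item Section \ref{sec:relax} defines the relaxations and proves the chain of inequalities (Theorem \ref{thm:chain}), whose key step is Theorem \ref{thm:LD},
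\item Section \ref{sec:concl} contains closing comments.
\end{itemize}

\section{Related Work}
\label{sec:related}

The two relaxations and the statements reproved here come from \cite{FEBL}. Its journal version \cite{FEBL13} treats an arbitrary horizon. Our comparisons of proofs refer to \cite{FEBL}, as we have not had the journal text at hand.

Maximizing the Euclidean norm over a polytope is a classical hard problem \cite{FO,MS}. Like \cite{FEBL}, we use the standard fact that a cube meets its circumscribed sphere only at its vertices. For an intersection of balls, the shortest hardness proof we know is the reduction from Partition of Xia, Yang and Wang \cite[Section 2.2]{XYW}. We borrow their way of reading a ball constraint as a linear constraint on that sphere. Costandin \cite{Cos} uses balls of equal radii. Jones and McPartlon \cite{JM} encode not-all-equal 3-SAT by unit vectors, including the signed coordinate vectors, and our encoding is of the same kind.

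Hardness of the geometric problem leaves one step to be done. In the learning problem, each radius must be $L_f$ times the distance from the initial state to a rational sampled state, and the sample must come from an $L_f$-Lipschitz map. This conversion is left implicit in \cite{FEBL}, and it does not arise in \cite{XYW}. Our verification is about as long as that of \cite{XYW}, but needs no conversion: clauses with four literals give \emph{rational} unit vectors, and a multiple of these can serve directly as the sample.

Duality gaps of nonconvex quadratic programs are usually closed by the S-lemma \cite{PT} or by theorems on hidden convexity such as those of \cite{WX}. Besides its own calculation, \cite{FEBL} points to general duality results for this step. Our Lemma \ref{lem:nested} is an elementary form of the Cauchy--Schwarz inequality, and can be read as an explicit S-lemma certificate for nested balls. The multipliers we use are those of the appendix of \cite{FEBL}, perturbed so as to cover degenerate data. Our contribution is the argument that they work.

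\section{Problem Formalization}
\label{sec:formal}

\subsection{The Batch Mode Setting}

Let $\mathcal X\subseteq\R^d$ carry the Euclidean norm, and let $\mathcal U$ be a finite set of actions. The dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$ and the reward $\rho:\mathcal X\times\mathcal U\to\R$ are unknown. We are given constants $L_f,L_\rho\ge0$ such that, for all $x,x',u$,
\[
\|f(x,u)-f(x',u)\|\le L_f\|x-x'\|,\qquad |\rho(x,u)-\rho(x',u)|\le L_\rho\|x-x'\| .
\]
We are also given an initial state $x_0$ and, for each action $u$, a finite nonempty sample
\[
\mathcal F^{(u)}=\{(x^k,r^k,y^k):k\in I_u\},\qquad r^k=\rho(x^k,u),\quad y^k=f(x^k,u).
\]
The index sets $I_u$ of different actions are disjoint.

\begin{definition}[Return]
The return of $(u_0,\dots,u_{T-1})$ is $J_T\triangleq\sum_{t=0}^{T-1}\rho(x_t,u_t)$, where $x_{t+1}=f(x_t,u_t)$.
\end{definition}

\subsection{The Worst Compatible Return}

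For a fixed sequence of actions, the problem studied in \cite{FMWE11,FEBL} is the following. Bold letters denote its variables.
\program{$(\mathcal P_T)$: minimize $\rr_0+\dots+\rr_{T-1}$ over $\rr_t\in\R$ and $\xx_t\in\mathcal X$, subject to $\xx_0=x_0$ and
\begin{align*}
|\rr_t-r^k|^2&\le L_\rho^2\|\xx_t-x^k\|^2 && (t\le T-1,\ k\in I_{u_t}),\\
\|\xx_{t+1}-y^k\|^2&\le L_f^2\|\xx_t-x^k\|^2 && (t\le T-2,\ k\in I_{u_t}),\\
|\rr_t-\rr_{t'}|^2&\le L_\rho^2\|\xx_t-\xx_{t'}\|^2 && (t,t'\le T-1,\ u_t=u_{t'}),\\
\|\xx_{t+1}-\xx_{t'+1}\|^2&\le L_f^2\|\xx_t-\xx_{t'}\|^2 && (t,t'\le T-2,\ u_t=u_{t'}).
\end{align*}}
We call the last two families the \emph{coupling constraints}.

\begin{definition}[Optimal Value]
$B_T$ is the infimum of $(\mathcal P_T)$.
\end{definition}

The dependence on the sample and on the actions is left out of the notation. In complexity statements all data are rational, and the question is whether the optimal value is at most a given rational number.

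\section{The Two-stage Case}
\label{sec:two}

\subsection{The Two Stages}

Fix $(u_0,u_1)\in\mathcal U^2$. From now on, $i$ ranges over $I_{u_0}$ and $j$ over $I_{u_1}$. Put
\begin{gather*}
\sigma_i\triangleq r^i-L_\rho\|x_0-x^i\|,\qquad b_i\triangleq L_f\|x_0-x^i\|,\qquad a_{ij}\triangleq\|y^i-x^j\|,\\
g_i(\xx)\triangleq\|\xx-y^i\|^2-b_i^2,\qquad h_j(\rr,\xx)\triangleq(\rr-r^j)^2-L_\rho^2\|\xx-x^j\|^2 .
\end{gather*}
The sample confines $\rr_0$ to intervals with left endpoints $\sigma_i$, all of which contain $\rho(x_0,u_0)$. The first stage, taken alone, thus has value $\max_i\sigma_i$. The second stage, taken alone, is
\program{$(\mathcal P_2'')$: minimize $\rr$ over $\rr\in\R$ and $\xx\in\mathcal X$, subject to
\[
g_i(\xx)\le0\ \text{ for all } i,\qquad h_j(\rr,\xx)\le0\ \text{ for all } j .
\]}
At every feasible point of $(\mathcal P_2)$, we have $\rr_0\ge\max_i\sigma_i$, and $(\rr_1,\xx_1)$ is feasible for $(\mathcal P_2'')$.

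\subsection{Complexity}

\begin{theorem}
\label{thm:hard}
The problem $(\mathcal P_2'')$ and, for every fixed $T\ge2$, the problem $(\mathcal P_T)$ are strongly NP-hard. This holds even with two actions, $f(x,u)=x$, $\rho=0$, and a single sampled transition for the last action.
\end{theorem}

\begin{proof}
We reduce from satisfiability with exactly four distinct variables per clause. This is NP-hard: start from 3-SAT \cite{Karp}, and replace any shorter clause $C$ by $C\vee z$ and $C\vee\neg z$, with $z$ a new variable, until none is left. By adding unused variables, we may assume that their number is $d=m^2$ with $m\ge4$ even. Put $c=d/2-2$.

\medskip\noindent\emph{The sample.}
For a clause $C$, let $v_C\in\R^d$ have entry $\frac12$ at its unnegated variables, $-\frac12$ at its negated variables, and $0$ elsewhere. Let $V$ consist of the $v_C$ and the signed coordinate vectors $\pm e_1,\dots,\pm e_d$. All of these are unit vectors. Take $\mathcal X=\R^d$ and
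\[
x_0=0,\quad L_\rho=1,\quad L_f=\frac{c+2}{c},\quad
\mathcal F^{(1)}=\{(cv,0,cv):v\in V\},\quad \mathcal F^{(2)}=\{(0,0,0)\}.
\]
This is a sample of $f(x,u)=x$ and $\rho=0$, with valid Lipschitz constants. All numerators and denominators are $O(d)$.

For the actions $(1,2)$, the constraints are $|\rr_0|\le c$, $|\rr_1|\le\|\xx_1\|$, and $\|\xx_1-cv\|\le c+2$ for $v\in V$. Since $d=2c+4$, the last ones expand to
\begin{equation}
\label{eq:balls}
\|\xx_1\|^2-d\le 2c\,\bigl(1+\langle v,\xx_1\rangle\bigr)\qquad(v\in V).
\end{equation}
So $(\mathcal P_2'')$ and $(\mathcal P_2)$ have values $-D$ and $-c-D$, where $D$ is the largest norm of a solution of \eqref{eq:balls}. We claim that $D\ge m$ if and only if the formula is satisfiable.

\medskip\noindent\emph{Proof of the claim.}
Read $x\in\{-1,1\}^d$ as an assignment, with $1$ for true. If it makes $\ell$ literals of $C$ true, then $1+\langle v_C,x\rangle=\ell-1$. A satisfying assignment therefore solves \eqref{eq:balls}, and its norm is $m$. Conversely, let $x$ solve \eqref{eq:balls} with $\|x\|^2\ge d$. Then $1+\langle v,x\rangle\ge0$ for all $v\in V$. The vectors $\pm e_k$ give $x\in[-1,1]^d$, so $\|x\|^2\ge d$ forces $x\in\{-1,1\}^d$. The vectors $v_C$ then give $\ell\ge1$ for every clause.

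\medskip\noindent\emph{Longer horizons.}
For $T>2$, use the actions $(2,\dots,2,1,2)$. The transition $(0,0,0)$ forces $\rr_t=0$ and $\xx_{t+1}=0$ for $t\le T-3$. Every coupling constraint is then trivial or repeats $|\rr_{T-1}|\le\|\xx_{T-1}\|$, so the value is again $-c-D$.
\end{proof}

\section{Relaxation Schemes}
\label{sec:relax}

Both schemes keep the first stage value $\max_i\sigma_i$ and relax $(\mathcal P_2'')$. As in the formulas that define the bounds in \cite{FEBL}, the relaxed state ranges over $\R^d$.

\subsection{The Trust-region Scheme}

This scheme retains one constraint of each kind.

\begin{lemma}
\label{lem:TR}
The minimum of $\rr$ subject to $g_i(\xx)\le0$ and $h_j(\rr,\xx)\le0$ is
\[
\tau_{ij}\triangleq r^j-L_\rho(a_{ij}+b_i).
\]
\end{lemma}

\begin{proof}
The constraints and the triangle inequality give $\rr\ge r^j-L_\rho\|\xx-x^j\|\ge\tau_{ij}$. If $e$ is a unit vector with $y^i-x^j=a_{ij}e$, then the point $(\tau_{ij},\,y^i+b_ie)$ is feasible.
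\end{proof}

\begin{definition}[Trust-region Bound]
$B_{TR}\triangleq\max_i\sigma_i+\max_{i,j}\tau_{ij}$.
\end{definition}

\subsection{The Lagrangian Scheme}

This scheme moves all constraints into the objective, with multipliers $\lambda_i,\mu_j\ge0$:
\[
\mathcal L_{\lambda,\mu}(\rr,\xx)\triangleq\rr+\sum_j\mu_jh_j(\rr,\xx)+\sum_i\lambda_ig_i(\xx).
\]

\begin{definition}[Lagrangian Bound]
$\displaystyle B_{LD}\triangleq\max_i\sigma_i+\sup_{\lambda,\mu\ge0}\ \inf_{\rr,\xx}\ \mathcal L_{\lambda,\mu}(\rr,\xx)$.
\end{definition}

To write this bound as a conic quadratic program, \cite{FEBL} restricts the multipliers to
\begin{equation}
\label{eq:strict}
\sum_j\mu_j>0,\qquad \sum_i\lambda_i>L_\rho^2\sum_j\mu_j .
\end{equation}
The multipliers chosen below satisfy \eqref{eq:strict}, so the proofs apply with or without this restriction.

\subsection{Comparing the Bounds}

\subsubsection{Trust-region Versus CGRL}

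\begin{definition}[CGRL Bound]
\[
B_{CGRL}\triangleq\max_{i,j}\Bigl(r^i-L_\rho(1+L_f)\|x_0-x^i\|+r^j-L_\rho\|y^i-x^j\|\Bigr).
\]
\end{definition}

\begin{theorem}
\label{thm:CGRL}
$B_{CGRL}\le B_{TR}$.
\end{theorem}

\begin{proof}
$B_{CGRL}=\max_{i,j}(\sigma_i+\tau_{ij})\le\max_i\sigma_i+\max_{i,j}\tau_{ij}$.
\end{proof}

\subsubsection{Lagrangian Versus Trust-region}

For $R>0$ and $p\in\R$, define
\begin{equation}
\label{eq:phi}
\varphi_R(p)\triangleq\frac{p^2-R^2}{2R}=(p-R)+\frac{(p-R)^2}{2R}\ \ge\ p-R .
\end{equation}

\begin{lemma}
\label{lem:nested}
If $a\ge0$, $b>0$ and $0\le p\le a+q$, then $\varphi_{a+b}(p)\le\varphi_b(q)$.
\end{lemma}

\begin{proof}
$\displaystyle\varphi_{a+b}(p)\le\varphi_{a+b}(a+q)=(q-b)+\frac{(q-b)^2}{2(a+b)}\le\varphi_b(q)$.
\end{proof}

\begin{theorem}
\label{thm:LD}
$B_{TR}\le B_{LD}$.
\end{theorem}

\begin{proof}
Fix $i$ and $j$. Take any $K>L_\rho$ and $b>b_i$, and put $R=a_{ij}+b$. Choose
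\[
\mu_j=\frac1{2KR},\qquad\lambda_i=\frac K{2b},
\]
and let all other multipliers be zero. Then \eqref{eq:strict} holds, since $\lambda_i/\mu_j\ge K^2$.

For an arbitrary point $(\rr,\xx)$, let $p=\|\xx-x^j\|$ and $q=\|\xx-y^i\|$, so that $p\le a_{ij}+q$. Replacing $L_\rho$ by $K$ and $b_i$ by $b$ can only decrease $h_j$ and $g_i$. Hence
\begin{align*}
\mathcal L_{\lambda,\mu}(\rr,\xx)
&\ge\rr+\frac{(r^j-\rr)^2-K^2p^2}{2KR}+K\,\frac{q^2-b^2}{2b}\\
&=\underbrace{\rr+\varphi_{KR}(r^j-\rr)}_{\ge\,r^j-KR\ \text{ by \eqref{eq:phi}}}
\ +\ K\underbrace{\bigl(\varphi_b(q)-\varphi_R(p)\bigr)}_{\ge\,0\ \text{ by Lemma \ref{lem:nested}}} .
\end{align*}
It follows that $\sup\inf\mathcal L\ge r^j-K(a_{ij}+b)$. The right-hand side tends to $\tau_{ij}$ as $K\downarrow L_\rho$ and $b\downarrow b_i$. Maximizing over $i$ and $j$ gives the result.
\end{proof}

The cases where $a_{ij}$, $b_i$ or $L_\rho$ vanishes need no separate treatment.

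\subsubsection{Summary of the Inequalities}

\begin{theorem}
\label{thm:chain}
For every $(u_0,u_1)\in\mathcal U^2$,
\[
B_{CGRL}\le B_{TR}\le B_{LD}\le B_2\le J_2 .
\]
\end{theorem}

\begin{proof}
The first two inequalities are Theorems \ref{thm:CGRL} and \ref{thm:LD}. Every feasible point of $(\mathcal P_2)$ has $\rr_0\ge\max_i\sigma_i$ and $\rr_1\ge\mathcal L_{\lambda,\mu}(\rr_1,\xx_1)\ge\inf\mathcal L_{\lambda,\mu}$ for all $\lambda,\mu\ge0$, which gives the third. For the fourth, the true trajectory $\xx_t=x_t$, $\rr_t=\rho(x_t,u_t)$ is feasible, because each inequality of $(\mathcal P_2)$ is then an instance of a Lipschitz assumption.
\end{proof}

\subsection{Remark on Longer Horizons}

This subsection is not needed for the results above. It shows that Lemma \ref{lem:nested} can be iterated in the $T$-stage setting considered in \cite{FEBL13}. Choose one index $k_t\in I_{u_t}$ per stage, and put
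\[
R_0=\|x_0-x^{k_0}\|,\qquad R_{t+1}=\|y^{k_t}-x^{k_{t+1}}\|+L_fR_t .
\]
We claim that the Lagrangian dual of $(\mathcal P_T)$, with $\xx_0=x_0$ substituted, has value at least $\sum_t(r^{k_t}-L_\rho R_t)$.

Replace $L_\rho$, $L_f$ and $R_0$ by strictly larger numbers $K$, $\Lambda$ and $S_0$, and let $S_t>0$ be the radii that the recursion then produces. Put $p_t=\|\xx_t-x^{k_t}\|$. The constraints attached to $k_t$ are $H_t\le0$ and $G_t\le0$, where
\[
H_t=(\rr_t-r^{k_t})^2-L_\rho^2p_t^2,\qquad G_t=\|\xx_{t+1}-y^{k_t}\|^2-L_f^2p_t^2 .
\]
By \eqref{eq:phi}, and by Lemma \ref{lem:nested} with $b=\Lambda S_t$, we have at every point
\[
\rr_t+\frac{H_t}{2KS_t}+K\varphi_{S_t}(p_t)\ge r^{k_t}-KS_t,
\qquad
\varphi_{S_{t+1}}(p_{t+1})\le\Lambda\varphi_{S_t}(p_t)+\frac{G_t}{2\Lambda S_t}.
\]
Since $\varphi_{S_0}(p_0)\le0$, the second inequality bounds each $\varphi_{S_t}(p_t)$ from above by a combination of $G_0,\dots,G_{t-1}$ with constant nonnegative coefficients. Inserting these bounds in the first inequality and summing over $t$ gives a Lagrangian that is everywhere at least $\sum_t(r^{k_t}-KS_t)$. The claim follows as $(K,\Lambda,S_0)\to(L_\rho,L_f,R_0)$.

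\section{Conclusions}
\label{sec:concl}

Each of the two main results of \cite{FEBL} becomes short after a normalization. When clauses and cube facets are both represented by rational unit vectors, a formula is already a sample of the identity dynamics. When squared distance constraints are divided by twice their radii, the triangle inequality behind the trust-region bound carries over to the Lagrangian.

\begin{thebibliography}{99}

\bibitem{Cos} M. Costandin, \emph{On maximizing the distance to a given point over an intersection of balls II}, arXiv:2307.13015, 2023.

\bibitem{FEBL} R. Fonteneau, D. Ernst, B. Boigelot and Q. Louveaux, \emph{Min max generalization for two-stage deterministic batch mode reinforcement learning: relaxation schemes}, arXiv:1202.5298, 2012.

\bibitem{FEBL13} R. Fonteneau, D. Ernst, B. Boigelot and Q. Louveaux, \emph{Min max generalization for deterministic batch mode reinforcement learning: relaxation schemes}, SIAM J. Control Optim., 51 (2013), pp. 3355--3385.

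\bibitem{FMWE10} R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst, \emph{A cautious approach to generalization in reinforcement learning}, in Proceedings of ICAART, 2010.

\bibitem{FMWE11} R. Fonteneau, S. A. Murphy, L. Wehenkel and D. Ernst, \emph{Towards min max generalization in reinforcement learning}, in Agents and Artificial Intelligence, Springer, 2011, pp. 61--77.

\bibitem{FO} R. M. Freund and J. B. Orlin, \emph{On the complexity of four polyhedral set containment problems}, Math. Programming, 33 (1985), pp. 139--145.

\bibitem{JM} C. Jones and M. McPartlon, \emph{Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere}, arXiv:1907.05515, 2019.

\bibitem{Karp} R. M. Karp, \emph{Reducibility among combinatorial problems}, in Complexity of Computer Computations, Plenum, 1972, pp. 85--103.

\bibitem{MS} O. L. Mangasarian and T.-H. Shiau, \emph{A variable-complexity norm maximization problem}, SIAM J. Algebraic Discrete Methods, 7 (1986), no. 3.

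\bibitem{PT} I. P\'olik and T. Terlaky, \emph{A survey of the S-lemma}, SIAM Review, 49 (2007), pp. 371--418.

\bibitem{WX} S. Wang and Y. Xia, \emph{Uniform quadratic optimization and extensions}, arXiv:1508.01000, 2015.

\bibitem{XYW} Y. Xia, M. Yang and S. Wang, \emph{Chebyshev center of the intersection of balls: complexity, relaxation and approximation}, arXiv:1901.07645, 2019.

\end{thebibliography}
\end{document}
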